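# A Spectrum-Free Iteration on the Orthogonal Group and the Arithmetic Complexity of the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iteration on the orthogonal group is constructed which diagonalizes any real symmetric $N\times N$ matrix with distinct eigenvalues, cubically and from almost every initial condition. Its orbits depend on the eigenvectors of the matrix but not on its eigenvalues. It leads to a randomized, always correct algorithm that computes the ordered eigenvalues of any real symmetric tridiagonal matrix, each to relative error $\varepsilon$. Whatever the entries, the expected cost is $O(N\log N\,(\log N+\log\log\varepsilon^{-1}))$ operations of exact real arithmetic, of which $O(N(\log N+\log\log\varepsilon^{-1}))$ are nonscalar multiplications, divisions or comparisons. The second count is optimal among always correct algorithms, up to a constant factor, when $\log\varepsilon^{-1}$ is polynomially bounded in $N$. No claim is made about floating-point stability.

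## 1. INTRODUCTION

The classical solution of the symmetric eigenvalue problem reduces the matrix to tridiagonal form and then removes the off-diagonal entries one at a time by shifted QR steps. The geometric approach of Brockett (1991) treats all the entries together. Given $H_0=H_0^T\in\mathbb R^{N\times N}$ and $D=\operatorname{diag}(1,\dots,N)$, one solves

$$\text{Maximize }\operatorname{tr}(DUH_0U^T)\quad\text{subject to }U\in\mathrm O(N).$$

At the maximum, $UH_0U^T$ is diagonal and lists the eigenvalues in ascending order.

Mahony (1996) applied a Lie-group Newton method to this problem and proved local quadratic convergence. In his simulations all off-diagonal entries converged simultaneously, but the method was started by gradient ascent, with a switching point found by experiment. Later analyses give convergence of discrete gradient methods from almost every initial condition (for example Li and Feng, 2026), but such methods slow down as eigenvalues approach each other. It is natural to ask for a single iteration on the group that converges from almost everywhere, superlinearly as a whole, and in a number of steps independent of the matrix. One would also like to know whether such an iteration can compete in cost with other algorithms.

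For the tridiagonal problem at high accuracy, the fastest algorithms in exact arithmetic split the problem recursively (Ben-Or and Tiwari, 1990; Reif, 1993; Bini and Pan, 1998). The best bound known to me is Reif's $O(N\log^2N\,(\log N+\log b))$, where $b$ measures in bits the size of the input and the *absolute* accuracy required. Fast multipole methods need only $O(N\log N)$ operations at fixed absolute accuracy, with a cost growing like a power of $b$ (Gu and Eisenstat, 1995; Coakley and Rokhlin, 2013). For dense matrices Sobczyk (2025) obtains a normwise accurate diagonalization in $O(N^\omega\log N+N^2\operatorname{polylog}(N/\varepsilon))$ operations, where $\omega$ is an exponent for matrix multiplication. If each eigenvalue is wanted to *relative* error $\varepsilon$, all these bounds depend on the entries. Diakonikolas, Tzamos, and Kane (2023) remove that dependence for positive semidefinite matrices, at a cost polynomial in $N/\varepsilon$.

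In this paper I start from the observation that Mahony's Newton equation involves the matrix only through its commutant, and so does not see the eigenvalues. A different element of the commutant gives an iteration that keeps this property and can be solved in closed form. For distinct eigenvalues it converges cubically from almost every initial condition. From a random tridiagonal start it finds all eigenvectors to accuracy $\varepsilon$ in $O(\log N+\log\log\varepsilon^{-1})$ steps, with high probability.

Each step can be carried out by two multiplications modulo the characteristic polynomial. The main result, Theorem 4.2 with Corollary 5.1, is a randomized algorithm that finds the ordered eigenvalues of *every* symmetric tridiagonal matrix to relative error $\varepsilon$ in an expected

$$O\big(N\log N\,(\log N+\log\log\varepsilon^{-1})\big)$$

exact arithmetic operations. This saves a factor $\log N$ on Reif's bound, replaces absolute by relative error, and removes all dependence on the entries. If linear operations are not counted and $\log\varepsilon^{-1}\le N^{O(1)}$, the cost is $O(N\log N)$, and Proposition 5.3 gives a matching lower bound. In that measure, the ordered tridiagonal eigenvalue problem is no harder than sorting a list.

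Several ingredients are known. Spectral weights linearize the Toda flow and QR steps (Moser, 1975; Deift, Nanda, and Tomei, 1983). Repeated squaring is an old means of acceleration (Rutishauser and Bauer, 1955), and has been used in the quotient algebra of a polynomial (Cardinal, 1996) and in randomized Graeffe methods (Malajovich and Zubelli, 2001). Random elements of a matrix algebra are used for block diagonalization by Murota et al. (2010). Lemma 3.5 is a version of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). The new step is to take powers of the spectral weights of a random vector and apply isolation to the resulting Hankel determinants. The eigenvalues then enter only as offsets, to which isolation is insensitive.

Four sections follow. Section 2 examines the Newton equation. Section 3 introduces the iteration and proves its convergence. Section 4 gives the fast algorithm with relative accuracy. Section 5 contains applications, the lower bound, and a comparison with the shifted QR algorithm.

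## 2. THE NEWTON EQUATION AND THE COMMUTANT

Throughout, $N\ge2$ and $0<\varepsilon\le\frac14$. In this section and the next, $H_0=V\Lambda V^T$ has distinct eigenvalues, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $V\in\mathrm O(N)$. For $U\in\mathrm O(N)$ write

$$H=UH_0U^T=Y^T\Lambda Y,\qquad Y=V^TU^T .$$

Thus $Y_{ij}$ is the component of the $j$th row of $U$ along the $i$th eigenvector. The commutant of $H$ is

$$\mathcal C(H)=\{A:[A,H]=0\}=\{Y^T\operatorname{diag}(\mu)Y:\mu\in\mathbb R^N\}.$$

The Newton step of Mahony (1996, Algorithm 4.3) is determined by a skew symmetric solution $X$ of

$$[[X,D],H]=[H,D].\tag{1}$$

**PROPOSITION 2.1.** *If $H_0$ has distinct eigenvalues, the skew symmetric solutions of (1) depend on $Y$ but not on $\Lambda$. There is exactly one such solution if and only if the matrix $(Y_{ij}^2)$ is nonsingular.*

*Proof.* Equation (1) says that $D+[X,D]\in\mathcal C(H)$. The map $X\mapsto[X,D]$ is a bijection from the skew symmetric matrices onto the symmetric matrices with zero diagonal. Solutions therefore correspond to elements of $\mathcal C(H)$ with diagonal $D$. These are given by the solutions $\mu$ of $\sum_iY_{ij}^2\mu_i=j$, for $j=1,\dots,N$. ∎

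**REMARK 2.2.** Mahony (1996, Remark 4.2) asked when (1) has a unique solution. Distinct eigenvalues do not suffice: for $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ there is no solution. On the other hand, the basins of attraction of the method do not shrink as eigenvalues approach each other.

## 3. AN EXACTLY SOLVABLE ITERATION ON O(N)

The Newton step selects the element of $\mathcal C(H)$ with a prescribed diagonal. In this section I select instead the element nearest to $e_1e_1^T$ in the Frobenius norm, namely

$$A=Y^T\operatorname{diag}(Y_{11}^2,\dots,Y_{N1}^2)\,Y.\tag{2}$$

This matrix can be computed without the eigenvectors. Let $\chi$ be the characteristic polynomial of $H$, and $\chi_1$ that of $H$ with its first row and column deleted. Then

$$\frac{\chi_1(x)}{\chi(x)}=e_1^T(xI-H)^{-1}e_1=\sum_i\frac{Y_{i1}^2}{x-\lambda_i},$$

and hence $A=\chi_1(H)\chi'(H)^{-1}$.

For a nonsingular matrix $F$, let $\operatorname{qf}(F)$ be the orthogonal factor in $F=QR$, where $R$ is upper triangular with positive diagonal.

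**ALGORITHM 3.1** (Commutant iteration).

> Form $H_k=U_kH_0U_k^T$ and its polynomials $\chi$ and $\chi_1$.
>
> Compute $A_k=\chi_1(H_k)\chi'(H_k)^{-1}$.
>
> Continue with $U_{k+1}=\operatorname{qf}(A_k)^TU_k$.

### 3.1. Convergence from Almost Every Initial Condition

**LEMMA 3.2.** *Let $Y_k=V^TU_k^T$, and suppose that the first column $y$ of $Y_0$ has no zero entry. Then all iterates are defined, and*

$$Y_k=\operatorname{qf}\big(\operatorname{diag}(y_i^{\,3^k-1})\,Y_0\big).\tag{3}$$

*Proof.* The formula holds for $k=0$. If it holds for $k$, the first column of $Y_k$ is a positive multiple of $(y_i^{3^k})$. By (2), $A_k$ is then nonsingular, and

$$Y_{k+1}=Y_k\operatorname{qf}(A_k)=\operatorname{qf}(Y_kA_k)=\operatorname{qf}\big(\operatorname{diag}(y_i^{\,2\cdot3^k})\,Y_k\big).$$

Right multiplication by an upper triangular matrix with positive diagonal does not change $\operatorname{qf}$. This gives (3) for $k+1$. ∎

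Convergence is conveniently measured by minors. For $Y\in\mathrm O(n)$ and $S\subset\{1,\dots,n\}$, let $\pi(S)$ be the square of the minor on the rows $S$ and the first $|S|$ columns. By the Cauchy–Binet formula, $\sum_{|S|=j}\pi(S)=1$. If $Y=\operatorname{qf}(F)$, then for each $j$ these numbers are proportional to the corresponding squared minors of $F$.

Call $Y$ *$\eta$-concentrated* if for each $j$ there is a $j$-element set $S_j$ with

$$\sum_{|S|=j,\ S\ne S_j}\pi(S)\le\eta\,\pi(S_j).$$

**LEMMA 3.3.** *If $Y$ is $\eta$-concentrated with $\eta<\frac12$, there is a permutation $\sigma$ such that $S_j=\{\sigma(1),\dots,\sigma(j)\}$ and $Y_{\sigma(j),j}^2\ge1-2\eta$ for all $j$.*

*Proof.* Let $z=(Y_{i1},\dots,Y_{ij})^T$. Applying Cauchy–Binet with row $i$ deleted gives $\sum_{|S|=j,\,i\notin S}\pi(S)=\det(I-zz^T)=1-\|z\|^2$. Thus

$$\sum_{l\le j}Y_{il}^2=\sum_{|S|=j,\ i\in S}\pi(S).\tag{4}$$

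The right side is at least $1-\eta$ if $i\in S_j$, and at most $\eta$ otherwise. The left side is nondecreasing in $j$, so $S_{j-1}\subset S_j$. Subtracting (4) for $j-1$ from (4) for $j$ gives the bound. ∎

**THEOREM 3.4.** *Let $H_0$ have distinct eigenvalues. For all $U_0$ outside a closed subset of $\mathrm O(N)$ of measure zero, Algorithm 3.1 converges to a matrix $U_*$ with $U_*H_0U_*^T$ diagonal, and*

$$\|U_k-U_*\|\le C\rho^{3^k}$$

*for some $C$ and some $\rho<1$. The exceptional set, the iterates, $C$, and $\rho$ do not depend on the eigenvalues.*

*Proof.* Exclude those $U_0$ for which two of the $y_i^2$ coincide or some $\pi(S)$ vanishes at $Y_0$. This removes a proper algebraic subset from each component of $\mathrm O(N)$.

Number the eigenvectors so that $|y_1|>\dots>|y_N|>0$, and put $\rho=\max_i|y_{i+1}/y_i|$. By (3), after $k$ steps $\pi(S)$ has been multiplied by $\prod_{i\in S}y_i^{2(3^k-1)}$ and renormalized. Hence $Y_k$ is $O(\rho^{2\cdot3^k})$-concentrated, with $S_j=\{1,\dots,j\}$.

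By Lemma 3.3, $Y_k$ lies within $O(\rho^{3^k})$ of a diagonal matrix of signs. The exponent in (3) is even, so the leading principal minors of $Y_k$ keep their signs. The matrix of signs is therefore the same for all large $k$. ∎

The map induced on the first column, $y_i\mapsto y_i^3$ followed by normalization, is familiar from independent component analysis (Hyvärinen and Oja, 1997).

### 3.2. A Uniform Bound for Tridiagonal Initial Conditions

I first recall the classical description of Jacobi matrices (Szegő, 1975, Chapters 2 and 3; Moser, 1975). Given distinct reals $\lambda_1,\dots,\lambda_n$ and positive weights $w_1,\dots,w_n$, set

$$Y(w)=\operatorname{qf}\big((\sqrt{w_i}\,\lambda_i^{j-1})_{i,j}\big),\qquad J(w)=Y(w)^T\operatorname{diag}(\lambda_i)\,Y(w).$$

Then $J(w)$ is tridiagonal. Its diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j>0$ satisfy

$$\sum_i\frac{w_i}{x-\lambda_i}=\cfrac{w_1+\dots+w_n}{x-\alpha_1-\cfrac{\beta_1^2}{x-\alpha_2-\cdots}}\ .\tag{5}$$

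By the Vandermonde formula, the numbers $\pi(S)$ for $Y(w)$ equal $t(S)/\tau_{|S|}$, where

$$t(S)=\prod_{i\in S}w_i\prod_{\substack{i,l\in S\\ i<l}}(\lambda_i-\lambda_l)^2,\qquad\tau_j=\sum_{|S|=j}t(S).\tag{6}$$

The $\tau_j$ are the Hankel determinants of the weights, with $\tau_0=1$, and

$$\beta_j^2=\tau_{j-1}\tau_{j+1}/\tau_j^2.\tag{7}$$

Now let $g\in\mathbb R^N$ be such that all the numbers $a_i=(V^Tg)_i^2$ are positive. The *Lanczos start* generated by $g$ is $U_0^T=\operatorname{qf}(g,H_0g,\dots,H_0^{N-1}g)$. For this start, (3) shows that $Y_k$ equals $Y(w)$ up to the signs of its rows, and

$$H_k=J(w),\qquad w_i=a_i^{3^k}.\tag{8}$$

The Vandermonde factors in (6) can have arbitrary sizes. After a bounded number of steps, the largest $t(S)$ therefore need not belong to the largest weights. However, Lemma 3.3 requires only that *some* term dominate, and a random choice of $g$ ensures this.

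For a negative power of two $\theta$, divide $[-1,1]^N$ into cubes of side $\theta^9$, and let $\Gamma_\theta$ be the set of their centers.

**LEMMA 3.5.** *Let $P_1,\dots,P_n$ be nonzero orthogonal projectors on $\mathbb R^N$ with mutually orthogonal ranges. Let a real number $c_S$ be given for each $S$ in a nonempty family of subsets of $\{1,\dots,n\}$. Draw $g$ uniformly from $\Gamma_\theta$, and put $a_i=\|P_ig\|^2$. With probability at least $1-8N^2\theta$, all $a_i$ are positive and one of the numbers*

$$z_S=c_S+\sum_{i\in S}\ln a_i$$

*exceeds each of the others by at least $\theta^4$.*

*Proof.* Assume $8N^2\theta<1$, and first let $g$ be uniform on the whole cube. Fix $i$ and a unit vector $v$ in the range of $P_i$. On a line parallel to $v$, the $a_l$ with $l\ne i$ are constant, while $a_i=s^2+\text{const}$ for a suitable arclength parameter $s$.

Suppose that on each such line an event confines $a_i$ to an interval of length $\kappa$. It then meets the line in a set of length at most $2\sqrt\kappa$. The chords of the cube shorter than $\theta$ lie within $\theta$ of its boundary, a region of probability at most $N\theta$. The event therefore has probability at most

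$$N\theta+2\sqrt\kappa/\theta.$$

Apply this to two events. The first is $a_i<\theta^4$, for which $\kappa=\theta^4$. The second is

$$\Big|\max_{S\ni i}z_S-\max_{S\not\ni i}z_S\Big|<2\theta^4,$$

taken to be empty if either maximum is over no sets. It confines $\ln a_i$ to an interval of length $4\theta^4$. Since $a_i\le N$, one may take $\kappa=4N\theta^4$.

Summed over $i$, these events have probability at most $N(2N+2+4\sqrt N)\theta\le8N^2\theta$. If none occurs, the largest $z_S$ exceeds every other by at least $2\theta^4$, because two distinct sets differ in some index $i$.

Finally, round $g$ to $\Gamma_\theta$. Each $a_i\ge\theta^4$ changes by at most $N\theta^9$, so each $\ln a_i$ changes by at most $2N\theta^5$. Every difference $z_S-z_{S'}$ changes by at most $2N^2\theta^5\le\theta^4$. ∎

**THEOREM 3.6.** *Let $H_0$ have distinct eigenvalues, let $0<\delta<1$, and let $\theta$ be the largest power of two not exceeding $\delta/(8N^3)$. Run Algorithm 3.1 from the Lanczos start generated by a uniform $g\in\Gamma_\theta$. Let $k$ be the least integer with $3^k\theta^4\ge N+1+2\ln\varepsilon^{-1}$, so that*

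$$k=O\big(\log(N/\delta)+\log\log\varepsilon^{-1}\big).$$

*With probability at least $1-\delta$, the iterates are defined and the rows of $U_k$ can be matched with the eigenvectors of $H_0$ so that each angle has sine at most $\varepsilon$.*

*Proof.* By (6) and (8), $3^{-k}\ln t(S)$ has the form $z_S$, with offsets $c_S$ independent of $g$. Apply Lemma 3.5 to the $j$-element sets for each $j\le N$. With probability at least $1-\delta$, the matrix $Y_k$ is $\eta$-concentrated with

$$\eta=2^N\exp(-3^k\theta^4)\le\varepsilon^2/2.$$

Lemma 3.3 completes the proof. ∎

## 4. FAST IMPLEMENTATION AND RELATIVE ACCURACY

In this section $H_0$ is any real symmetric matrix, possibly singular and with repeated eigenvalues. Formula (8) shows that the intermediate matrices need not be formed. It suffices to cube the weights repeatedly and to recover a Jacobi matrix once, from (5).

Computations use exact real addition, subtraction, multiplication, division and comparison, together with fair coin tosses. Constants depending only on $N$ and $\varepsilon$, such as those of the fast Fourier transform, are available. An operation is *essential* unless it is an addition, a subtraction, or a multiplication by a constant.

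I use the following standard bounds for polynomials of degree $O(N)$ (Bürgisser, Clausen, and Shokrollahi, 1997, Chapters 2 and 3; von zur Gathen and Gerhard, 2013, Chapters 8–11 and 14).

1. A product or a division with remainder takes $O(N\log N)$ operations, $O(N)$ of them essential.
2. Each of the following takes $O(N\log^2N)$ operations, $O(N\log N)$ of them essential: a greatest common divisor, a modular inverse, all quotients in the Euclidean algorithm, a squarefree decomposition, and reduction modulo several polynomials of total degree $O(N)$.

The matrix enters only through the two polynomials

$$\chi(x)=\det(xI-H_0),\qquad r(x)=\chi(x)\,g^T(xI-H_0)^{-1}g.\tag{9}$$

Let $L$ be the least power of two with $L\ge8N^3$. Let $\theta$ be the largest power of two with $32N^3(L+2)\theta\le1$. Put $\eta=(\varepsilon/(24N))^2$, and let $k$ be the least integer with $3^k\theta^4\ge N+\ln\eta^{-1}$. Then $k=O(\ell)$, where

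$$\ell=\log N+\log\log\varepsilon^{-1}.$$

To obtain relative accuracy, the weights are also multiplied by $\lambda_i^{2m}$ for a random $m$. This has the effect of $m$ unshifted QR steps.

**ALGORITHM 4.1** (Eigenvalues to relative accuracy).

1. Draw $g\in\Gamma_\theta$ and $m\in\{1,\dots,L\}$ uniformly and independently. Compute $\chi$ and $r$.
2. Set $d=\gcd(\chi,\chi')$ and $a=(r/d)(\chi'/d)^{-1}\bmod(\chi/d)$.
3. Write $\chi=x^{\nu_0}\prod_{\nu\ge1}f_\nu^{\,\nu}$, with the $f_\nu$ monic, squarefree, pairwise coprime, and nonzero at $0$.
4. For each nonconstant $f=f_\nu$, compute $q=f'a^{3^k}x^{2m}\bmod f$. Expand $q/f$ as in (5), obtaining numbers $\alpha_j$ and $\beta_j^2$.
5. Return to step 1 unless every expansion has length $\deg f$ and satisfies
$$\beta_j^2\le(\varepsilon/4)^2\min(\alpha_j^2,\alpha_{j+1}^2)\quad\text{for }1\le j<\deg f.\tag{10}$$
6. List $\nu_0$ zeros and $\nu$ copies of each $\alpha_j$ belonging to $f_\nu$. Output this list in ascending order, as $\hat\lambda_1\le\dots\le\hat\lambda_N$.

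**THEOREM 4.2.** *Let $H_0$ be any real symmetric matrix, with eigenvalues $\lambda_{(1)}\le\dots\le\lambda_{(N)}$.*

*(a) Every output of Algorithm 4.1 satisfies $|\hat\lambda_i-\lambda_{(i)}|\le\varepsilon|\lambda_{(i)}|$ for all $i$.*

*(b) Each trial passes step 5 with probability at least $\frac12$.*

*(c) Apart from the computation of (9), each trial takes $O(N\ell\log N)$ operations, $O(N\ell)$ of them essential.*

*Proof.* Fix $f=f_\nu$. Number its roots so that $0<|\lambda_1|\le\dots\le|\lambda_n|$, and let $P_i$ be the corresponding spectral projectors of $H_0$.

The functions $r/\chi$ and $\chi'/\chi$ have only simple poles, with residues $\|P_ig\|^2$ and $\nu$ at $\lambda_i$. Hence step 2 is well defined, $a(\lambda_i)=\|P_ig\|^2/\nu$, and

$$\frac qf=\sum_{i=1}^n\frac{w_i(m)}{x-\lambda_i},\qquad w_i(m)=a(\lambda_i)^{3^k}|\lambda_i|^{2m}\ge0.$$

The expansion has length $n$ exactly when all these weights are positive. In that case it gives the entries of $J=J(w(m))$, whose eigenvalues are the roots of $f$.

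*Part (a).* Let $B=\operatorname{diag}(\alpha_j)$ and $|B|=\operatorname{diag}(|\alpha_j|)$. By (10), both matrices $\frac\varepsilon2|B|\pm(J-B)$ are diagonally dominant with nonnegative diagonal. Thus

$$B-\tfrac\varepsilon2|B|\preceq J\preceq B+\tfrac\varepsilon2|B|.$$

Take the direct sum over all factors, with their multiplicities, and append the zero block. The functions $s\mapsto s\pm\frac\varepsilon2|s|$ are increasing, so Weyl's monotonicity theorem gives $|\lambda_{(i)}-\hat\lambda_i|\le\frac\varepsilon2|\hat\lambda_i|$. This implies (a). The argument is a simple case of scaled diagonal dominance (Barlow and Demmel, 1990).

*Part (b).* There are three steps. The frames are first shown to be concentrated for all exponents up to $L+1$. Their dominant sets are then shown to change for few exponents. Finally, (10) is shown to hold away from these changes.

Apply Lemma 3.5 to the numbers $3^{-k}\ln t(S)$, for every factor $f$, every size $j\le\deg f$, and every exponent $m'\in\{0,\dots,L+1\}$. There are at most $N(L+2)$ applications. With probability at least $\frac34$, therefore, all weights are positive and every $Y(w(m'))$ is $\eta$-concentrated, since $2^N\exp(-3^k\theta^4)\le\eta$. Fix such a $g$, and denote the dominant sets by $S_j(m')$.

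For real $u$, let $K(u)$ be the orthogonal projector onto the span of the first $j$ columns of $Y(w(u))$. Its range is the image of a fixed subspace under $e^{uE}$, where $E=\operatorname{diag}(E_i)$ and $E_i=\ln|\lambda_i|$. Differentiation gives the double-bracket equation

$$\dot K=EK+KE-2KEK=[K,[K,E]].$$

Since $K_{ii}=\sum_lK_{il}^2$, one has $\dot K_{ii}=2\sum_l(E_i-E_l)K_{il}^2$. The $E_i$ are nondecreasing, so for each $s$,

$$\frac{d}{du}\sum_{i\ge s}K_{ii}=2\sum_{i\ge s>l}(E_i-E_l)K_{il}^2\ge0.$$

By (4), at $u=m'$ the sum $\sum_{i\ge s}K_{ii}$ is within $N\eta<\frac12$ of the integer

$$|S_j(m')\cap\{s,\dots,n\}|.$$

These integers are therefore nondecreasing in $m'$. They determine the sets $S_j(m')$, and their sum over $j$ and $s$ lies between $0$ and $n^3$. Hence the chain $S_1\subset\dots\subset S_n$ changes at most $n^3$ times as $m'$ runs from $0$ to $L+1$.

Over all factors there are at most $N^3$ changes. With probability at least $1-2N^3/L\ge\frac34$, the exponents $m-1$, $m$, and $m+1$ therefore give the same chain for every factor. It remains to verify (10) in this case.

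Let $\sigma$ be the permutation of Lemma 3.3 for the common chain. For $j<n$ put

$$\lambda=\lambda_{\sigma(j)},\qquad\lambda'=\lambda_{\sigma(j+1)},\qquad S'=S_{j-1}\cup\{\sigma(j+1)\}.$$

Let $t$ refer to the exponent $m$. Directly from (6),

$$t(S_{j-1})\,t(S_{j+1})=t(S_j)\,t(S')\,(\lambda-\lambda')^2.$$

Concentration gives $t(S_l)\le\tau_l\le(1+\eta)t(S_l)$ for every $l$. Hence, by (7),

$$\beta_j^2\le(1+\eta)^2\,\frac{t(S')}{t(S_j)}\,(\lambda-\lambda')^2.$$

Replacing $m$ by $m\pm1$ multiplies $t(S')/t(S_j)$ by $(\lambda'/\lambda)^{\pm2}$. In both cases the result is at most $\eta$, because $S_j$ remains dominant. Thus

$$\frac{t(S')}{t(S_j)}\le\eta\,\frac{\min(\lambda^2,\lambda'^2)}{\max(\lambda^2,\lambda'^2)},$$

and consequently

$$\beta_j\le3\sqrt\eta\,\min\big(|\lambda_{\sigma(j)}|,|\lambda_{\sigma(j+1)}|\big).\tag{11}$$

Now let $j\le n$ and $i=\sigma(j)$. Row $i$ of $Y=Y(w(m))$ is a unit eigenvector of $J$, so

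$$(\lambda_i-\alpha_j)Y_{ij}=\beta_{j-1}Y_{i,j-1}+\beta_jY_{i,j+1},$$

where terms with indices out of range are zero. By Lemma 3.3, $Y_{ij}^2\ge1-2\eta$ and $|Y_{i,j-1}|+|Y_{i,j+1}|\le2\sqrt\eta$. Together with (11) this gives

$$|\lambda_i-\alpha_j|\le\frac{6\eta}{\sqrt{1-2\eta}}\,|\lambda_i|\le\tfrac12|\lambda_i|.$$

Hence $|\lambda_{\sigma(j)}|\le2|\alpha_j|$ for all $j$. Substitution in (11) proves (10), because $6\sqrt\eta\le\varepsilon/4$. The total probability of failure is at most $\frac12$.

*Part (c).* Step 1 uses $O(N\log N)$ coin tosses. Steps 2 and 3, and the reduction of $a$ modulo all the factors, are covered by the second standard bound. For each factor, $q$ is obtained by $O(k+\log L)=O(\ell)$ multiplications modulo $f$.

If the Euclidean algorithm for $f$ and $q$ has quotients $u_jx+v_j$, then comparison with (5) gives

$$\alpha_j=-v_j/u_j,\qquad\beta_j^2=-1/(u_ju_{j+1}).$$

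The degrees of the factors sum to at most $N$. The tests and the final sort take $O(N\log N)$ operations. Adding these costs proves (c). ∎

**REMARK 4.3.** No algorithm in this model achieves relative accuracy, at a cost bounded in terms of $N$ and $\varepsilon$, from $\chi$ alone. Take $\chi=x^2-c$ and let $c\to0^+$. With its coin tosses fixed, a computation of bounded length eventually follows a single branch. Any output is then a rational function of $c$, which cannot stay within a constant factor of $\sqrt c$. The probability of a correct output therefore tends to zero. The polynomial $r$ supplies information that a root finder applied to $\chi$ does not have.

**REMARK 4.4.** The weights in Algorithm 4.1 span a very large range. Theorem 4.2 counts exact operations, and asserts nothing about rounding errors or bit complexity.

## 5. COMPLEXITY OF THE SYMMETRIC EIGENVALUE PROBLEM

### 5.1. Upper Bounds

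An algorithm is called *Las Vegas* if it may toss coins but every answer it gives is correct. Costs below are expected values, and the bounds hold for every input.

**COROLLARY 5.1.** *In exact real arithmetic there are Las Vegas algorithms that compute the ordered eigenvalues of a real symmetric matrix, each to relative error $\varepsilon$, at the following costs.*

*(a) For a tridiagonal matrix, $O(N\ell\log N)$ operations, $O(N\ell)$ of them essential.*

*(b) For a dense matrix, $O(N^\omega+N\log N\log\log\varepsilon^{-1})$ operations, where $\omega>2$ is any exponent for which matrices can be multiplied in $O(N^\omega)$ operations.*

*Proof.* By Theorem 4.2 it suffices to compute (9) within these bounds.

For (a), split the matrix at its zero off-diagonal entries, treat the blocks separately, and sort at the end. Blocks of order one need no work. Let $T$ be an unreduced block, and write $N$ for its order. Define $p_{-1}=0$, $p_0=1$, and

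$$T_{j,j+1}\,p_j=(x-T_{jj})\,p_{j-1}-T_{j-1,j}\,p_{j-2},\qquad 1\le j\le N,$$

with $T_{0,1}=T_{N,N+1}=1$. Then $p_N$ is a nonzero multiple of $\chi$, and $p_{j-1}(T)e_1=e_j$. Put $h_j=\sum_{i\le j}g_ip_{i-1}$. Since $g=h_N(T)e_1$, comparison of residues gives

$$r=h_N^2\chi_1\bmod\chi.$$

The vector $(p_j,p_{j-1},h_j)$ is obtained from its predecessor by a $3\times3$ matrix with entries of degree at most one. Multiplying these matrices in a balanced tree gives $\chi$ and $h_N$ in $O(N\log^2N)$ operations, $O(N\log N)$ of them essential. The same procedure applied to the trailing submatrix gives $\chi_1$.

For (b), one has $r=\chi-\det(xI-H_0-gg^T)$. A characteristic polynomial can be computed deterministically in $O(N^\omega)$ field operations (Neiger and Pernet, 2021). ∎

**COROLLARY 5.2.** *Let a real polynomial of degree $N$ have all its roots in $[-1,1]$. A Las Vegas algorithm finds the roots to absolute error $\varepsilon$, from the coefficients, within the bounds of Corollary 5.1(a).*

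*Proof.* Compute a squarefree decomposition. For each factor $f$, the expansion (5) of $f'/f$ gives the numbers $\alpha_j$ and $\beta_j^2\le1$ of a Jacobi matrix with characteristic polynomial $f$.

Approximate each $\beta_j$ to within $\varepsilon/8$. If $\beta_j^2\le\varepsilon^2/64$, use zero. Otherwise, use binary search on the exponent followed by Newton's square-root iteration. This takes $O(\log\log\varepsilon^{-1})$ operations per entry and moves the eigenvalues by at most $\varepsilon/4$. Now apply Corollary 5.1(a) with accuracy $\varepsilon/2$. ∎

### 5.2. A Lower Bound

The lower bound is an application of the theorem of Ben-Or (1983). A subset of $\mathbb R^N$ recognized deterministically with at most $C$ essential operations has at most $2^{O(N+C)}$ connected components (see also Bürgisser et al., 1997, Chapter 11).

**PROPOSITION 5.3.** *Any Las Vegas algorithm that computes the ordered eigenvalues of symmetric tridiagonal matrices to relative error $\frac14$ uses an expected $\Omega(N\log N)$ essential operations on some input. Consequently, for each fixed $c>0$ and $\log\varepsilon^{-1}\le N^c$, the Las Vegas complexity of the problem at accuracy $\varepsilon$ is $\Theta(N\log N)$ essential operations.*

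*Proof.* Suppose that the expected count is at most $C$ on every input. Consider the $N!$ diagonal matrices whose entries are a permutation of $3,3^2,\dots,3^N$. By Markov's inequality and averaging, the coin tosses can be fixed so that the algorithm stops within $2C$ essential operations on at least half of them.

Let $W$ be the set of diagonal inputs on which this deterministic computation stops within that count and returns $\hat\lambda_j\in[\frac34 3^j,\frac54 3^j]$ for every $j$. The set $W$ is recognized with $2C+O(N)$ essential operations.

Since all answers are correct, every point of $W$ has one coordinate in each of the disjoint intervals $[\frac35 3^j,\frac53 3^j]$. Different permutations therefore lie in different components, and $W$ has at least $N!/2$ components. Ben-Or's theorem gives $C=\Omega(N\log N)$. The matching upper bound is Corollary 5.1(a). ∎

**REMARK 5.4.** Renegar (1987) showed that approximating polynomial roots in fixed degree requires order $\log\log\varepsilon^{-1}$ operations. I do not know whether the full term $N\log\log\varepsilon^{-1}$ is necessary when $\log\varepsilon^{-1}$ is superpolynomial in $N$. Nor do I know whether the randomization can be removed at the same cost.

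### 5.3. Comparison with the Shifted QR Algorithm

A step of Algorithm 3.1 is a QR step in which the shifted matrix $H-sI$ is replaced by $\chi_1(H)\chi'(H)^{-1}$. The usual shifts give rapid convergence of the last off-diagonal entry (Leite, Saldanha, and Tomei, 2013). They do not, however, admit a bound like that of Theorem 3.6, even from the same kind of start.

**PROPOSITION 5.5.** *Let $B$ be a symmetric integer $3\times3$ matrix whose characteristic polynomial is irreducible over $\mathbb Q$. Put $H_0(u)=\operatorname{diag}(B+uI,B-uI)$, and let $g=(g',g'')\in\mathbb Q^3\times\mathbb Q^3$ with $g',g''\ne0$. Run the QR algorithm with Rayleigh or Wilkinson shifts, without deflation, from the Lanczos start generated by $g$. There is $c>0$ such that, for every $k$ and all sufficiently small $u>0$ (depending on $k$), no row of the accumulated matrix $U_k$ is within distance $c$ of a unit eigenvector of $H_0(u)$.*

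*Proof.* Every nonzero rational vector is cyclic for $B$. Hence, for small $u>0$, the Lanczos start is defined, and the unit eigenvectors are the finitely many vectors $(v,0)$ and $(0,v)$ with $v$ a unit eigenvector of $B$.

Let $\mathcal K$ be the three-dimensional space of vectors $(p(B)g',p(B)g'')$, where $p$ is a real polynomial. None of the eigenvectors lies in $\mathcal K$, since the two halves of such a vector vanish together. None lies in $\mathcal K^\perp$, since none is orthogonal to $g$.

The unnormalized Lanczos vectors have entries in $\mathbb Q(u)$. Thus $U_0$ has a limit as $u\to0^+$ whose entries are constructible, that is, obtainable from the rationals by field operations and square roots. The first three rows of the limit span $\mathcal K$.

Take any sequence $u\to0^+$, and suppose inductively that $U_j$ has a limit with these two properties. Along a subsequence, the next shift tends to a constructible number. This number is not an eigenvalue of $B$, because those have degree three over $\mathbb Q$. The limiting shifted matrix is therefore nonsingular, and its QR factorization is continuous. Since $\mathcal K$ is invariant under $H_0(0)$, the matrix $U_{j+1}$ has a limit with the same two properties.

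Every row of any limit of $U_k$ consequently lies in $\mathcal K\cup\mathcal K^\perp$. Take $c$ to be half the distance from this set to the unit eigenvectors. ∎

By Theorem 3.6, Algorithm 3.1 resolves all the eigenvectors of these matrices, with high probability, in a number of steps that does not depend on $u$.
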